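# On Least Squares Denoising without Noise Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denoising generative models are trained by least squares on data corrupted at a random noise level. That level is usually given to the network, but *blind* networks, which never see it, work almost as well. Existing explanations assume that the level can be estimated from one noisy sample, which fails for general data. We ask whether the blind regression function determines the data distribution regardless. For bounded data we prove that it does, in every dimension and for every law of the noise level on a compact range, provided that the noisiest level retains some signal. The result covers data, noise and velocity prediction, and a separate argument covers flow matching. Under a doubling condition on the law of the noise level, a blind network with $L^2$ error $\varepsilon$ determines every noise-conditioned regression function up to error $\varepsilon^{1-C/\log\log(1/\varepsilon)}$. For the standard blind denoiser with at least two noise levels, this exponent is optimal up to the value of $C$. We also obtain identifiability of bounded targets in drifting models with multi-bandwidth Gaussian kernels.

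## 1. Introduction

Diffusion models (Ho et al., 2020) and flow matching (Lipman et al., 2023) learn one regression function for each noise level. By Tweedie's formula (Robbins, 1956), each of these functions gives the score of a smoothed data distribution, and hence the data distribution itself. Kadkhodaie and Simoncelli (2021) generated images with a denoiser that is not told the level. Sun et al. (2025) removed the level from many standard models, observed mostly modest degradation, and asked whether noise conditioning is necessary.

The theory developed since then rests on estimating the missing level. Kadkhodaie et al. (2026) proved sampling guarantees when the intrinsic dimension $\mathsf k$ of the data is far below the ambient dimension $d$. Their bound has a term proportional to $\mathsf k^3/d$ that remains under perfect training, and their sampler fails in an example with $\mathsf k=d=2$. Sahraee-Ardakan et al. (2026) and Helbling et al. (2026) gave related geometric accounts, and Shen (2026) studied minimax estimation of the level.

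The same regression function appears in drifting models (Deng et al., 2026). There, Lee and Chun (2026) proved identifiability for Gaussian and Matérn kernels. They showed that the structure behind their proof exists for no other scalar kernel, and asked about general kernels with positive Fourier transform.

These works leave open whether blind training loses information about the data, even for two noise levels on the real line. We answer this question for bounded data.

**Set-up.** We index the noise level by its precision $t=\sigma^{-2}$. Let $Y\sim p$, $Z\sim N(0,I_d)$ and $T\sim\mu$ be independent. The input and the regression target are
$$X=\alpha_TY+T^{-1/2}Z,\qquad U=b_TY+g_TX .$$
Any target linear in $(Y,Z)$ has this form, and loss weights can be absorbed into $\mu$. The *standard denoiser* has $\alpha_t=b_t=1$ and $g_t=0$. The blind and conditioned least squares solutions are
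$$F_p(x):=\mathbb E[U\mid X=x],\qquad f_{p,t}(x):=\mathbb E[U\mid X=x,T=t].$$
Write $p_t$ for the density of $X$ given $T=t$, and $u_p:=\int p_t\,\mu(dt)$. If the data follow $p$, the excess risks of a model $q$ are the squares of
$$\mathcal D_{\rm blind}(p,q):=\|F_q-F_p\|_{L^2(u_p)},\qquad \mathcal D_{\rm cond}(p,q):=\Big(\int\|f_{q,t}-f_{p,t}\|^2_{L^2(p_t)}\,\mu(dt)\Big)^{1/2}.$$

**Challenges.** There are two obstacles.

**(C.1) Unknown gating weights.** The function $F_p$ averages the $f_{p,t}$ over the posterior of $T$, which itself depends on $p$. It therefore cannot be integrated like a score. It is a softmax-gated mixture of the affine experts $b_ty+g_tx$. For finite mixtures of experts, Nguyen et al. (2024) derive inverse bounds by clearing the softmax denominator and then using linear independence of Taylor terms. We use their first step. The second is unavailable for a continuum of experts.

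**(C.2) Cancellation in the tails.** For large $|x|$, the posterior of $T$ approaches the noisiest level. However, $f_{q,t}-f_{p,t}$ may oscillate and decay exponentially, while that posterior may concentrate very slowly. The effect of the other levels must be bounded *relative to* this difference. We do so at points where an associated entire function controls its own growth.

**Overall contributions.** Table 1 summarizes the results.

**1. Identifiability.** Theorem 2.1 shows that $F_p$ determines $p$, with no regularity condition on $\mu$ and no condition on the dimension.

**2. A sharp inverse bound.** Theorems 3.2 and 3.4 determine how large the conditioned error can be when the blind error is $\varepsilon$.

**3. Flow matching.** Theorem 4.1 proves identifiability for the linear interpolant, whose noisiest level carries no signal.

*Table 1: Results for bounded data in any fixed dimension.*

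| Model | Law of the noise level | Conclusion |
|---|---|---|
| General schedule and target | Arbitrary on a compact range | $F_p$ determines $p$ |
| General schedule and target | Doubling | Conditioned error at most $\varepsilon^{1-C/\log\log(1/\varepsilon)}$ |
| Standard denoiser | Not a point mass | Conditioned error can reach $\varepsilon^{1-c/\log\log(1/\varepsilon)}$ |
| Flow matching | Not exponentially thin at pure noise | The blind velocity determines $p$ |

**Practical implications.**

**(i) Failures of blind sampling.** In these settings, a sampler that fails with an exactly trained blind network fails because of how it uses the network. The network itself determines the data.

**(ii) Kernel choice in drifting.** Summing Gaussian kernels of several bandwidths preserves identifiability of bounded targets.

**Outline.** Section 2 treats identifiability, Section 3 the inverse bound and Section 4 flow matching. Section 5 discusses limitations. Appendix A proves the main results from three lemmas, which are proved in Appendix B.

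**Notations.** The Euclidean norm on $\mathbb R^d$ or $\mathbb C^d$ is $|\cdot|$, and $z\cdot y:=\sum_iz_iy_i$. The density of $N(0,t^{-1}I_d)$ is $\varphi_t$. The set of probability measures on $\{|y|\le B\}$ is $\mathcal P_B$. Positive constants $c,C$ may change between lines. Except in Appendix A.6, they depend only on $d,B,\mu,\alpha,b,g$.

## 2. Identifiability of the Blind Regression Function

**Assumptions.** The following hold in Sections 2 and 3.

**(A.1)** The data distribution lies in $\mathcal P_B$ for some $B>0$.

**(A.2)** The support of $\mu$ is compact, with minimum $t_0>0$ and maximum $t_1$.

**(A.3)** The functions $\alpha,b,g$ are Lipschitz on $[t_0,t_1]$, with $\alpha_{t_0}>0$ and $b_{t_0}\ne0$.

The last two conditions say that the noisiest input carries some signal and that its target is not a multiple of the input. They hold for data, noise and velocity prediction under the usual schedules with positive terminal signal-to-noise ratio. Neither can be dropped, as the case $\mu=\delta_{t_0}$ shows.

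**Theorem 2.1.** *Let $p,q\in\mathcal P_B$. If $F_p=F_q$ on a set of positive Lebesgue measure, then $p=q$.*

The proof is in Appendix A.2. We make two remarks.

**(i)** The noise level need not be estimable from a typical input. For instance, $d$ may be $1$, and the densities $p_t$ may overlap almost completely.

**(ii)** Let $k:=\int\varphi_t\,\mu(dt)$. For the standard denoiser, $F_p-F_q$ is the drifting field
$$V_{p,q}(x)=\frac{\int y\,k(x-y)\,p(dy)}{\int k(x-y)\,p(dy)}-\frac{\int y\,k(x-y)\,q(dy)}{\int k(x-y)\,q(dy)}.$$
In this case the model $q$ needs no restriction.

**Corollary 2.2.** *Let $p\in\mathcal P_B$, and let $q$ be any probability measure on $\mathbb R^d$. If $V_{p,q}=0$ on a set of positive Lebesgue measure, then $q=p$.*

See Appendix A.3. When $t_0<t_1$, the kernel $k$ has positive Fourier transform and is neither Gaussian nor Matérn. The corollary thus answers the question of Lee and Chun (2026) for these kernels and bounded targets.

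## 3. Inverse Bounds

We now quantify how well an approximation of $F_p$ determines the functions $f_{p,t}$.

### 3.1 On Doubling Noise Laws

**Definition 3.1 (Doubling).** The law $\mu$ is *doubling* if, for some $C_0$ and all $h>0$,
$$\mu([t_0,t_0+2h])\le C_0\,\mu([t_0,t_0+h]).$$

**Example.** Every law with an atom at $t_0$ is doubling, and so every finite schedule is. So is every law whose density near $t_0$ is comparable to a power of $t-t_0$. This includes uniform, log-uniform and truncated log-normal laws for $\sigma$, and the power laws of Kadkhodaie et al. (2026).

We use a weight that does not depend on the data:
$$\underline u(x):=\inf_{|y|\le B}\int\varphi_t(x-\alpha_ty)\,\mu(dt).$$
It satisfies $ce^{-C|x|^2}\le\underline u(x)\le u_p(x)$ for all $p\in\mathcal P_B$.

**Theorem 3.2.** *Suppose that $\mu$ is doubling. There are $C,\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$. If $p,q\in\mathcal P_B$ satisfy $\|F_q-F_p\|_{L^2(\underline u)}\le\varepsilon$, and in particular if $\mathcal D_{\rm blind}(p,q)\le\varepsilon$, then*
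$$\sup_{t\in[t_0,t_1]}\Big(\|f_{q,t}-f_{p,t}\|_{L^2(p_t)}+\|q_t-p_t\|_{L^1}\Big)\le\varepsilon^{1-C/\log\log(1/\varepsilon)}.\tag{1}$$

The proof is in Appendix A.4. The theorem has two consequences.

**(i)** It applies to any trained network $\widehat F$ with blind excess risk at most $\varepsilon^2$. Let $\widehat p$ minimize $\|\widehat F-F_q\|_{L^2(\underline u)}$ over $q\in\mathcal P_B$. A minimizer exists by weak compactness and Fatou's lemma. Then $\|F_{\widehat p}-F_p\|_{L^2(\underline u)}\le2\varepsilon$, so for small $\varepsilon$, (1) holds for $q=\widehat p$ with a larger $C$.

**(ii)** In particular, $\widehat F$ determines the least noisy law $p_{t_1}$, the usual target of a diffusion sampler, within $\varepsilon^{1-o(1)}$ in total variation. No error remains as $\varepsilon\to0$.

### 3.2 On the Optimality of the Exponent

With one noise level, the two excess risks coincide. With more, the loss in the exponent of (1) does occur.

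**Theorem 3.4.** *Consider the standard denoiser with $t_0<t_1$. There are $c,\varepsilon_0>0$ such that, for every $0<\varepsilon\le\varepsilon_0$, some $p,q\in\mathcal P_B$ with $p/2\le q\le3p/2$ satisfy*
$$\mathcal D_{\rm blind}(p,q)\le\varepsilon,\qquad \mathcal D_{\rm cond}(p,q)\ge\varepsilon^{1-c/\log\log(1/\varepsilon)}.$$

The proof is in Appendix A.5.

**(i)** The function $F_q$ has blind excess risk at most $\varepsilon^2$ under both $p$ and $q$. Suppose a procedure converts it into a conditioned denoiser with errors $e_p$ and $e_q$ under these laws. Since $p\le2q$, we have $\mathcal D_{\rm cond}(p,q)\le e_p+\sqrt2e_q$. Hence no conversion procedure improves on (1) beyond the constant in the exponent.

**(ii)** An exponent of the same form appears in the comparison of total variation and Hellinger distances between Gaussian mixtures (Jung and Gao, 2026). Our construction uses moment matching, a standard tool for such mixtures (Wu and Yang, 2020).

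## 4. Flow Matching

Flow matching uses $X=SY+(1-S)Z$ and the target $Y-Z$, where the independent time $S$ has law $\varpi$ on $[0,1)$. The blind velocity is
$$v_p(x):=\mathbb E[Y-Z\mid X=x].$$
The signal vanishes at $S=0$ and the noise vanishes as $S\to1$, so Theorem 2.1 does not apply.

**Theorem 4.1.** *Suppose that $h\log\varpi([h,2h])\to0$ as $h\downarrow0$. If $p,q\in\mathcal P_B$ and $v_p=v_q$ almost everywhere outside some ball, then $p=q$.*

The proof is in Appendix A.6. The condition holds for uniform, beta and logit-normal times.

## 5. Conclusions

For bounded data and the schedules above, removing the noise level from least squares training loses no information about the data distribution. For the standard denoiser with a doubling law that is not a point mass, the worst-case cost of recovering the conditioned denoisers is a factor $\varepsilon^{-\Theta(1/\log\log(1/\varepsilon))}$.

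**Limitations.**

**(L.1)** The dimension, radius and schedule are fixed. The proofs use inputs far from the data, and the constants may be very large. We do not claim that $\widehat p$ can be computed efficiently.

**(L.2)** We do not treat unbounded data, unbounded noise levels, or variance-preserving schedules with zero terminal signal. Theorem 4.1 gives no rate.

**Future directions.** Natural next steps are the dependence of (1) on $d$ and $B$, and its analogue for flow matching.

## References

- Brudnyi, Yu. and Ganzburg, M. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izvestija* 7.
- Deng, M., Li, H., Li, T., Du, Y. and He, K. (2026). Generative modeling via drifting. arXiv:2602.04770.
- Garnett, J. (2007). *Bounded Analytic Functions*. Springer.
- Helbling, A., Gutierrez Hernandez, S., Hoover, B., Chau, D. H. and Ram, P. (2026). What time is it? How data geometry makes time conditioning optional for flow matching. arXiv:2605.08344.
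- Ho, J., Jain, A. and Abbeel, P. (2020). Denoising diffusion probabilistic models. *NeurIPS*.
- Jung, J. and Gao, C. (2026). Sharp inequalities between total variation and Hellinger distances for Gaussian mixtures. Preprint.
- Kadkhodaie, Z., Pooladian, A.-A., Chewi, S. and Simoncelli, E. (2026). Blind denoising diffusion models and the blessings of dimensionality. arXiv:2602.09639.
- Kadkhodaie, Z. and Simoncelli, E. (2021). Stochastic solutions for linear inverse problems using the prior implicit in a denoiser. *NeurIPS*.
- Lee, H. G. and Chun, H. (2026). Identifiability and stability of generative drifting in the companion-elliptic kernel family. arXiv:2604.24196.
- Levin, B. Ya. (1980). *Distribution of Zeros of Entire Functions*. AMS.
- Lipman, Y., Chen, R., Ben-Hamu, H., Nickel, M. and Le, M. (2023). Flow matching for generative modeling. *ICLR*.
- Macintyre, A. and Fuchs, W. (1940). Inequalities for the logarithmic derivatives of a polynomial. *J. London Math. Soc.* 15.
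- Nguyen, H., Ho, N. and Rinaldo, A. (2024). On least square estimation in softmax gating mixture of experts. *ICML*.
- Robbins, H. (1956). An empirical Bayes approach to statistics. *Third Berkeley Symposium*.
- Sahraee-Ardakan, M., Delbracio, M. and Milanfar, P. (2026). The geometry of noise: Why diffusion models don't need noise conditioning. arXiv:2602.18428.
- Shen, Z. (2026). A statistical theory for blind denoising: Minimax estimation of the noise level from a single sample. arXiv:2609.33008.
- Sun, Q., Jiang, Z., Zhao, H. and He, K. (2025). Is noise conditioning necessary for denoising generative models? arXiv:2502.13129.
- Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* 48.

## A. Proofs of Main Results

### A.1 Preliminaries

Put $a_t:=t\alpha_t$ and $\tau_t:=t\alpha_t^2$. Write $a_0,\tau_0$ for their values at $t_0$, and $h_t:=\tau_t-\tau_0$. For $z\in\mathbb C^d$ and $h\in\mathbb R$, define
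$$P(z,h):=\int e^{z\cdot y-(\tau_0+h)|y|^2/2}\,p(dy).$$
Define $Q$ from $q$ in the same way. We abbreviate $P(z):=P(z,0)$, $P_t:=P(a_tx,h_t)$ and $\nabla P_t:=(\nabla_zP)(a_tx,h_t)$. Then $p_t(x)=\varphi_t(x)P_t$ and $|\nabla P_t|\le BP_t$. For real $z,v$ and complex $\zeta$,
$$|P(z+\zeta)|\le P(z)e^{B|\zeta|},\qquad \Big|\log\frac{P(z+v,h)}{P(z)}\Big|\le B|v|+\frac{B^2|h|}2 .\tag{2}$$
Every linear combination $D$ of $P$ and $Q$ satisfies
$$\partial_hD=-\tfrac12\Delta_zD,\qquad D(z,h)=\mathbb E\,D(z+\sqrt{-h}\,Z),\tag{3}$$
where $\sqrt{-h}$ is imaginary for $h>0$. We will use $\mathbb Ee^{\lambda|Z|}\le2^{d/2}e^{\lambda^2}$ together with (3).

Let $\mathbb E_x$ denote expectation over $t$ under the probability measure proportional to $\varphi_t(x)\mu(dt)$. This measure does not depend on the data. Bayes' rule gives
$$F_p(x)=\frac{\mathbb E_x[b_t\nabla P_t+g_txP_t]}{\mathbb E_x[P_t]}.$$
Clearing the denominator, we obtain for every $\beta\in\mathbb R$ and $D=Q-\beta P$ that
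$$\mathbb E_x[Q_t]\,\big(F_q(x)-F_p(x)\big)=\mathbb E_x\big[b_t\nabla D_t+(g_tx-F_p(x))D_t\big].\tag{4}$$

We work with the entire function
$$W(z):=P(z)\nabla Q(z)-Q(z)\nabla P(z),\qquad M(r):=\sup_{z\in\mathbb C^d,\,|z|\le r}|W(z)|.$$
It is the integral of $(y'-y)e^{z\cdot(y+y')}$ against a sub-probability measure on $\{|y|,|y'|\le B\}$. Its homogeneous Taylor term of degree $j$ therefore has norm at most $2B(2B|z|)^j/j!$. If $\Pi_n$ is its Taylor polynomial of degree $n\ge2Br$, summing these bounds gives
$$|W(z)-\Pi_n(z)|\le2B\,(2Br/n)^n\,e^{n|z|/r},\qquad z\in\mathbb C^d.\tag{5}$$

Call $z\in\mathbb R^d$ *$\Lambda$-regular* if
$$|W(z+\zeta)|\le3|W(z)|e^{\Lambda|\zeta|}\quad\text{for all }\zeta\in\mathbb C^d .$$

**Lemma A.1.** *Let $z\in\mathbb R^d$ and $\Lambda\ge1$. Suppose that $|W(z+\zeta)|\le Ae^{\Lambda|\zeta|}$ for all $\zeta\in\mathbb C^d$. Then $D=Q-\beta P$, with $\beta=Q(z)/P(z)$, satisfies*
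$$|D(z+\zeta)|\le\frac{CA}{P(z)}\,|\zeta|\,e^{C\Lambda|\zeta|}\quad\text{for all }\zeta\in\mathbb C^d.$$

**Lemma A.2.** *There are $C_1,c_1>0$ with the following property. Let $x\in\mathbb R^d$, $\bar t\in[t_0,t_1]$ and $\Lambda\ge1$, and put*
$$\Theta:=\Lambda|x||t-\bar t|+\Lambda^2(t-t_0).$$
*If $z=a_{\bar t}x$ is $\Lambda$-regular and $\mathbb E_xe^{C_1\Theta}\le1+c_1$, then*
$$|F_q(x)-F_p(x)|\ge c\,e^{-2B|z|}|W(z)|.$$

**Lemma A.3.** *There is $C_2\ge1$ with the following property. Let $r\ge1$, let $n\ge C_2r$ be an integer, and suppose that $M(r)>(C_2r/n)^n$. Then at least half of the shell $\{z\in\mathbb R^d:r\le|z|\le2r\}$, by volume, consists of $(C_2n/r)$-regular points. At these points $|W(z)|\ge M(r)e^{-3C_2n}/3$.*

### A.2 Proof of Theorem 2.1

The functions $F_p,F_q$ are real analytic, so they agree everywhere. If $W\equiv0$, then $Q/P$ is constant on $\mathbb R^d$. Uniqueness of Laplace transforms then makes $q$ a multiple of $p$, so $q=p$. We assume $W\not\equiv0$ and derive a contradiction.

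**Step 1 (Regular points).** Take $n=\lceil2C_2r\rceil$. For large $r$,
$$(C_2r/n)^n\le2^{-n}<M(1)\le M(r).$$
By Lemma A.3, at least half of the shell $\{r\le|z|\le2r\}$ consists of $\Lambda$-regular points with $W(z)\neq0$. Here $\Lambda:=C_2(2C_2+1)$ does not depend on $r$.

**Step 2 (A criterion for concentration).** Let $\ell(s):=\log\int t^{d/2}e^{-st}\mu(dt)$. For $|x|=\rho$, put
$$\bar t(\rho):=\mathbb E_x[t]=-\ell'(\rho^2/2).$$
As $\rho\to\infty$, the law of $t$ under $\mathbb E_x$ converges to $\delta_{t_0}$, and $\bar t(\rho)$ decreases to $t_0$. Set $K:=2C_1\Lambda$ and, for $\rho\ge2K$,
$$J(\rho):=\rho\,[\bar t(\rho-2K)-\bar t(\rho+2K)].$$
Take $s=\rho^2/2$ and $\lambda=\pm K\rho$. Then $s-\lambda$ lies between $(\rho-2K)^2/2$ and $(\rho+2K)^2/2$. By convexity of $\ell$,
$$\log\mathbb E_xe^{\lambda(t-\bar t(\rho))}=\ell(s-\lambda)-\ell(s)+\lambda\ell'(s)\le KJ(\rho).$$
Thus $V:=K\rho(t-\bar t(\rho))$ satisfies $\mathbb E_x\cosh V\le e^{KJ(\rho)}$. Since
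$$V^2\le2(\cosh V-1),\qquad e^{|V|}-1\le|V|+2(\cosh V-1),$$
we have $\mathbb E_xe^{|V|}\to1$ whenever $J(\rho)\to0$. By Cauchy–Schwarz,
$$\mathbb E_xe^{C_1\Theta}\le\big(\mathbb E_xe^{|V|}\big)^{1/2}\big(\mathbb E_xe^{K\Lambda(t-t_0)}\big)^{1/2}\to1\tag{6}$$
along any sequence with $\rho\to\infty$ and $J(\rho)\to0$.

**Step 3 (A point with both properties).** Let $I_r:=[r/(2a_0),3r/a_0]$ and $\delta_r:=\bar t(r/(2a_0)-2K)-t_0$, so that $\delta_r\to0$. Monotonicity of $\bar t$ gives
$$\int_{I_r}J(\rho)\,d\rho\le(3r/a_0)\,4K\delta_r .$$
Hence $\mathcal B_r:=\{\rho\in I_r:J(\rho)>\sqrt{\delta_r}\}$ has length $O(r\sqrt{\delta_r})$.

The map $\chi(\rho):=a_{\bar t(\rho)}\rho$ is absolutely continuous and equals $(a_0+o(1))\rho$ on $I_r$. Therefore $\chi(I_r)\supset[r,2r]$ for large $r$. Since $|\chi'|\le C+Cr|\bar t'|$ almost everywhere on $I_r$, the set $\chi(\mathcal B_r)$ has length at most
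$$\int_{\mathcal B_r}|\chi'|=O(r\sqrt{\delta_r}+r\delta_r)=o(r).$$

So for large $r$, some point $z$ from Step 1 has $|z|=\chi(\rho)$ with $\rho\in I_r\setminus\mathcal B_r$. Put $x=\rho z/|z|$, so that $z=a_{\bar t(\rho)}x$. By (6), Lemma A.2 applies once $r$ is large. It gives $F_q(x)\ne F_p(x)$, a contradiction. ∎

### A.3 Proof of Corollary 2.2

The functions $k(z)$ and $zk(z)$ are entire, and bounded on every set where $\operatorname{Im}z$ is bounded. Their convolutions with $q$ are therefore entire, and $F_q$ is real analytic. Hence $F_q=F_p$ everywhere, and $|F_q|\le B$.

Let $Y\sim q$, fix a unit vector $\theta$, and put $V=\theta\cdot Y-B$. Then $\mathbb E[V_+\mid X]\le\mathbb E[V_-\mid X]$. Multiply by $e^{\lambda(\theta\cdot X-B)}$ with $\lambda>0$ and take expectations. The noise $X-Y$ is independent of $Y$ and has a finite moment generating function, which cancels. We obtain
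$$\mathbb E V_+\le\mathbb E[V_+e^{\lambda V}]\le\mathbb E[V_-e^{\lambda V}]\le1/\lambda .$$
Letting $\lambda\to\infty$ gives $\theta\cdot Y\le B$ almost surely. Applying this to a countable dense set of directions shows $q\in\mathcal P_B$. Theorem 2.1 now applies. ∎

### A.4 Proof of Theorem 3.2

**Step 1 (Concentration at $t_0$).** For $x\neq0$, let $V:=|x|^2(t-t_0)$. Doubling gives $\mu(V\le2^j)\le C_0^j\,\mu(V\le1)$. Summing over dyadic ranges,
$$\int e^{-V/4}d\mu\le C\mu(V\le1)\le C\int e^{-V/2}d\mu .$$
Since $t^{d/2}$ is bounded above and below, $\mathbb E_xe^{V/4}\le C$.

Take $r=K\sqrt n$, $\Lambda=C_2n/r$ and $\bar t=t_0$. For $|x|\ge r/a_0$ we have $\Lambda/|x|\le C_2a_0/K^2$ and
$$\Theta=\big(\Lambda/|x|+\Lambda^2/|x|^2\big)V .$$
Jensen's inequality gives $\mathbb E_xe^{\eta V/4}\le C^\eta$ for $0<\eta\le1$. We can therefore fix $K\ge1$ so that $\mathbb E_xe^{C_1\Theta}\le1+c_1$ for all such $x$ and all $n$. From now on, $n$ is large enough that $n\ge\max(C_2,2B)\,r$, which also gives $\Lambda\ge1$.

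**Step 2 (Bounding $W$).** Put $\varepsilon_n:=\varepsilon+n^{-n/2}$. We claim that
$$M(r)\le e^{Cn}\varepsilon_n.\tag{7}$$
This is immediate if $M(r)\le(C_2r/n)^n$. Otherwise, Lemmas A.3 and A.2 give
$$|F_q(x)-F_p(x)|\ge e^{-Cn}M(r)$$
on at least half of the shell $\{r/a_0\le|x|\le2r/a_0\}$. On this shell $\underline u\ge e^{-Cn}$. Integrating yields $\varepsilon\ge e^{-Cn}M(r)$, which proves (7).

By Cauchy's estimates, $|\Pi_n(\zeta)|\le M(r)\sum_{j\le n}(|\zeta|/r)^j\le M(r)e^{n|\zeta|/r}$. Together with (5) and (7), this gives
$$|W(\zeta)|\le e^{Cn}\varepsilon_n\,e^{\sqrt n|\zeta|},\qquad\zeta\in\mathbb C^d.$$

**Step 3 (All noise levels).** Apply Lemma A.1 at $z=0$ with $\sqrt n$ in place of $\Lambda$, and then use (3). For $\beta=Q(0)/P(0)$ and $|h|\le\max_t\tau_t$,
$$|(Q-\beta P)(\zeta,h)|\le e^{Cn}\varepsilon_n\,e^{C\sqrt n|\zeta|}.$$
At $(\zeta,h)=(0,-\tau_0)$ the left side is $|1-\beta|$. So the same bound holds for $Q-P$ and, by Cauchy's estimates, for its gradient.

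We have $q_t(x)-p_t(x)=\varphi_t(x)(Q_t-P_t)$ and
$$f_{q,t}(x)-f_{p,t}(x)=\frac{b_t}{Q_t}\Big[\nabla Q_t-\nabla P_t-(Q_t-P_t)\frac{\nabla P_t}{P_t}\Big].$$
Moreover, $P_t$ and $Q_t$ lie between $ce^{-C|x|}$ and $Ce^{C|x|}$, and $\int e^{C\sqrt n|x|}\varphi_t(x)\,dx\le e^{C'n}$. The left side of (1) is therefore at most $e^{Cn}\varepsilon_n$.

Choose $n=\lceil3\log(1/\varepsilon)/\log\log(1/\varepsilon)\rceil$. For small $\varepsilon$ we have $n^{-n/2}\le\varepsilon$, and (1) follows. ∎

### A.5 Proof of Theorem 3.4

We perturb $p$ by a signed measure in the ball that imitates a distant atom.

**Step 1 (Construction).** Let $n$ be large and $L:=\sqrt{n/(8e^3t_1)}$, so that $L\ge2B$. Let $p$ be uniform on the points $y_j=(jB/n)e_1$, $0\le j\le n$. Let $\ell_j$ be the Lagrange polynomials of the nodes $jB/n$, and set $\nu:=\sum_j\ell_j(L)\delta_{y_j}$. Then $\nu$ has total mass one, and
$$\sum_j|\ell_j(L)|\le\sum_j\frac{(Ln/B)^n}{j!\,(n-j)!}\le(2eL/B)^n .$$
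Hence, for $0<\lambda\le n^{-n}$ and large $n$, the measure $q:=(1-\lambda)p+\lambda\nu$ lies in $\mathcal P_B$ and satisfies $p/2\le q\le3p/2$.

Let $\varrho:=\nu-\delta_{Le_1}$ and $m_j:=\int(e_1\cdot y)^j\,d\varrho$. Then $m_j=0$ for $j\le n$, and $|m_j|\le2(2eL)^j$ for $j>n$. Also
$$\int\frac{(\varphi_t*\varrho)^2}{\varphi_t}=\iint e^{t\,y\cdot y'}\varrho(dy)\varrho(dy')=\sum_j\frac{t^jm_j^2}{j!}.$$
For the measure $(e_1\cdot y)\varrho$, the same formula holds with $m_{j+1}$ in place of $m_j$. Our choice of $L$ gives $(4e^2L^2t)^j/j!\le2^{-j}$ for $j\ge n$, so both sums are at most $Cn2^{-n}$. By Cauchy–Schwarz, both bounds persist when $\varphi_t$ is replaced by $k=\int\varphi_t\,\mu(dt)$.

**Step 2 (Reduction to the distant atom).** Let $\kappa$ be $k$ or one of the $\varphi_t$, and let $f^\kappa_p$ be the posterior mean under noise density $\kappa$. Then
$$f_q^\kappa(x)-f_p^\kappa(x)=\frac{\lambda}{(\kappa*q)(x)}\int\big(y-f_p^\kappa(x)\big)\kappa(x-y)\,\nu(dy).$$
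Since $\kappa*p\ge\kappa/(n+1)$, Step 1 shows that replacing $\nu$ by $\delta_{Le_1}$ changes the integral by $o(1)$ in $L^2(dx/(\kappa*p))$, uniformly in $\kappa$. Moreover, $L/2\le|Le_1-f_p^\kappa|\le L$. Therefore
$$c\lambda LA_\kappa\le\|f_q^\kappa-f_p^\kappa\|_{L^2(\kappa*p)}\le C\lambda LA_\kappa,\qquad A_\kappa^2:=\int\frac{\kappa(x-Le_1)^2}{(\kappa*p)(x)}\,dx\ge1.$$

**Step 3 (Comparison).** Cauchy–Schwarz with the test function $e^{\vartheta x_1}$, where $\vartheta=t(L-B)$, gives
$$A_{\varphi_t}^2\ge\frac{e^{2\vartheta L+\vartheta^2/t}}{e^{2\vartheta B+2\vartheta^2/t}}=e^{t(L-B)^2}.$$
Fix $t'\in(t_0,2t_0)$ so close to $t_0$ that $t_-:=t_0t'/(2t_0-t')<t_1$, and fix $t_+\in(t_-,t_1)$. Since $c\varphi_{t'}\le k\le C\varphi_{t_0}$, a Gaussian integral gives
$$A_k^2\le Cn\int\frac{\varphi_{t_0}(x-Le_1)^2}{\varphi_{t'}(x)}\,dx\le Cn\,e^{t_-L^2}.$$
As $\mu([t_+,t_1])>0$, we conclude that
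$$\mathcal D_{\rm blind}(p,q)\le C\lambda L\sqrt n\,e^{t_-L^2/2},\qquad \mathcal D_{\rm cond}(p,q)\ge c\lambda L\,e^{t_+(L-B)^2/2}.$$

Take $n=\lfloor\log(1/\varepsilon)/\log\log(1/\varepsilon)\rfloor$, and choose $\lambda$ so that the first bound equals $\varepsilon$. Then $\lambda\le\varepsilon\le n^{-n}$, as required. The second bound is at least $\varepsilon e^{cn}$, which proves the theorem. ∎

### A.6 Proof of Theorem 4.1

Suppose that $w:=q-p\neq0$. Let $j\ge1$ be the lowest order of a nonzero moment of $w$. Choose a unit vector $\theta$ with
$$m:=\frac1{(j-1)!}\int(\theta\cdot y)^j\,w(dy)\ne0 .$$
Put $x=\rho\theta$ and $h=\delta/\rho$, where $\delta\le1/25$ is fixed below and $\rho\to\infty$. Constants in this proof may depend on $p,q$, but not on $\delta$ or $\rho$.

Let $k_s(x,y)$ be the density of $N(sy,(1-s)^2I_d)$ at $x$. Since $Y-Z=(Y-X)/(1-S)$, the number $\bar R:=\theta\cdot v_p(x)+\rho$ is the posterior mean of
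$$R(s,y):=\frac{\theta\cdot y-s\rho}{1-s}.$$

**Step 1 (Localization in time).** Let $u=s/(1-s)$, $|y|\le B$ and $\rho\ge2B$. Then $|x-sy|/(1-s)\ge\rho(1+u/2)$. For $s\le1/4$ we also have $|x-sy|/(1-s)\le\rho(1+2s)$. Hence, for large $\rho$,
$$\frac{k_s(x,y)}{1-s}\le\varphi_1(x)e^{-\rho^2s/3}\quad(0\le s<1),\qquad k_s(x,y)\ge\varphi_1(x)e^{-3\rho^2s}\quad(s\le1/4).$$
By the first bound and dominated convergence, $v_p$ and $v_q$ are continuous far from the origin. They therefore agree at $x$, and
$$\iint\big(R(s,y)-\bar R\big)k_s(x,y)\,w(dy)\,\varpi(ds)=0.\tag{8}$$
The two bounds and the assumption on $\varpi$ give, for large $\rho$ and all $|y|\le B$,
$$\int_{[h,2h]}k_s(x,y)\,\varpi(ds)\ge\varphi_1(x)e^{-7\delta\rho},\qquad\int_{s>24h}(1+|R|)\,k_s(x,y)\,\varpi(ds)\le C\rho\,\varphi_1(x)e^{-8\delta\rho}.\tag{9}$$
Since $|R|\le C$ for $s\le24h$, it follows that $|\bar R|\le C$ for large $\rho$.

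**Step 2 (The first unmatched moment).** Let $s\le24h$, and put $\xi:=s\rho/(1-s)^2$. For large $\rho$ we have $\xi\le25\delta\le1$. Write
$$k_s(x,y)=k_s(x,0)E(y),\qquad E(y):=e^{\xi\theta\cdot y-\tau|y|^2/2},\qquad\tau:=\frac{s^2}{(1-s)^2}\le\frac{\xi^2}{\rho^2}.$$
For each fixed $i$, the homogeneous part of $E$ of degree $i$ is $\xi^i[(\theta\cdot y)^i/i!+O(\rho^{-2})]$, and the parts of higher degree sum to $O(\xi^{i+1})$. Since $w$ annihilates polynomials of degree below $j$,
$$\int E\,dw=O(\xi^j),\qquad\int(\theta\cdot y)E\,dw=\xi^{j-1}\big[m+O(\xi+\rho^{-2})\big].$$
The inner integral in (8) is therefore $k_s(x,0)\,\xi^{j-1}[m+O(\delta+\rho^{-2})]$.

Fix $\delta$ so small that, for large $\rho$, the bracket is within $|m|/2$ of $m$. On $[h,2h]$ we have $\xi\ge\delta$. By (9), the times $s\le24h$ contribute at least
$$\tfrac12|m|\,\delta^{j-1}\varphi_1(x)e^{-7\delta\rho}$$
to (8) in absolute value. The other times contribute at most $C\rho\,\varphi_1(x)e^{-8\delta\rho}$. This contradicts (8) for large $\rho$. ∎

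## B. Proofs of the Auxiliary Lemmas

We use three classical results.

**(F.1) Minimum modulus** (Levin, 1980, Chapter I, Theorem 11, with $\eta=1/32$). Let $\psi$ be entire on $\mathbb C$ with $\psi(0)=1$, and let $R>0$. Outside a family of discs whose radii sum to at most $R/8$,
$$\log|\psi(\lambda)|\ge-7\log\max_{|\omega|=2eR}|\psi(\omega)|\qquad\text{for }|\lambda|\le R.$$

**(F.2) Weak-type inequality for Cauchy transforms** (Garnett, 2007, Chapters I and III). For a finite positive measure $\nu$ on $\mathbb R$, define
$$N_\nu(z):=\sup_{v>0,\,|u|\le v}\Big|\int\frac{\nu(ds)}{z+u+iv-s}\Big|.$$
Then $\{z\in\mathbb R:N_\nu(z)>\Lambda\}$ has length at most $C\nu(\mathbb R)/\Lambda$, with an absolute constant $C$.

**(F.3) Remez inequality** (Brudnyi and Ganzburg, 1973). Let $E$ be a measurable subset of the unit ball of $\mathbb R^d$ with at least half its volume. Every real polynomial $H$ of degree at most $j$ satisfies $\sup_{|z|\le1}|H(z)|\le(8d)^j\sup_E|H|$.

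### B.1 Proof of Lemma A.1

We have $D(z)=0$ and $\nabla(D/P)=W/P^2$ wherever $P\ne0$. For real $\zeta$, the claim follows by integrating along the segment from $z$ to $z+\zeta$ and using (2).

Otherwise write $\zeta=v+i\rho\theta$, with $v$ real, $\rho>0$ and $\theta$ a real unit vector. The function
$$\psi(\lambda):=P(z+v+\lambda\theta)/P(z+v)$$
satisfies $\psi(0)=1$ and $|\psi(\lambda)|\le e^{B|\lambda|}$. Apply (F.1) with $R=2\rho$. The exceptional discs have total diameter at most $\rho/2$. So there is $\rho'\in[\rho,2\rho]$ such that $|\psi|\ge e^{-77B\rho}$ on $|\lambda|=\rho'$.

Consider the path that goes along the real segment from $z$ to $z+v+\rho'\theta$ and then around the circle $\{z+v+\lambda\theta:|\lambda|=\rho'\}$. It has length at most $C|\zeta|$ and stays within $3|\zeta|$ of $z$. Along it,
$$P(z)e^{-78B|\zeta|}\le|P|\le P(z)e^{3B|\zeta|}.$$
Integrating $W/P^2$ along this path and multiplying by $P$ gives the claimed bound for $D$ on the circle. The maximum principle extends it to $\lambda=i\rho$. ∎

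### B.2 Proof of Lemma A.2

Take $D$ as in Lemma A.1, and put $G:=\nabla D(z)=W(z)/P(z)$. With $A=3|W(z)|$, that lemma gives
$$|D(z+\zeta)|\le C|G|\Lambda^{-1}e^{C\Lambda|\zeta|}.$$
Apply Cauchy's estimates at radius $1/\Lambda$, followed by (3). For real $v,h$ and $j\le3$,
$$|\nabla^jD(z+v,h)|\le C|G|\Lambda^{j-1}e^{C\Lambda|v|+C\Lambda^2|h|}.$$
By (A.3), $|a_tx-z|\le C|x||t-\bar t|$ and $|h_t|\le C(t-t_0)$. Integrate along the segment from $(z,0)$ to $(a_tx,h_t)$, using $\partial_hD=-\frac12\Delta_zD$. This yields
$$|D_t|+|\nabla D_t-G|\le C|G|\,\Theta e^{C\Theta}.\tag{10}$$

By (2), the ratios $P_t/P(z)$ and $Q_t/Q(z)$ lie in $[e^{-C\Theta},e^{C\Theta}]$. Let $C$ be a common constant for these bounds and (10), and take $C_1=C+2$. Then
$$(1+\Theta)\Theta e^{C\Theta}\le e^{C_1\Theta}-1 .$$
If $c_1\le1$, the hypothesis gives $\mathbb E_xQ_t\le2Q(z)$ and, by Jensen's inequality, $\mathbb E_xP_t\ge P(z)/2$. It follows that
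$$|F_p(x)-g_{\bar t}x|\le B\max_t|b_t|+\frac{C\,\mathbb E_x[\Theta P_t]}{\mathbb E_xP_t}\le C' .$$
Hence $|g_tx-F_p(x)|\le C'(1+\Theta)$, after enlarging $C'$. Also $|b_t-b_{t_0}|\le C'\Theta$.

By these bounds and (10), the right side of (4) differs from $b_{t_0}G$ by at most
$$C''|G|\,\mathbb E_x\big[(1+\Theta)\Theta e^{C\Theta}\big]\le C''c_1|G|,$$
where $C''$ does not depend on $c_1$. Choose $c_1\le\min\{1,|b_{t_0}|/(2C'')\}$. Then
$$|F_q(x)-F_p(x)|\ge\frac{|b_{t_0}|\,|W(z)|}{4P(z)Q(z)}.$$
The lemma follows because $P(z),Q(z)\le e^{B|z|}$. ∎

### B.3 Proof of Lemma A.3

**Step 1 (Polynomials in one variable).** This step is a maximal version of the logarithmic derivative estimate of Macintyre and Fuchs (1940). Let $H\ne0$ be a polynomial of degree at most $n$. Form $\widetilde H$ by reflecting its zeros in the upper half-plane across the real axis. Then $|\widetilde H|=|H|$ on $\mathbb R$. Comparing linear factors gives, for real $z$ and complex $\lambda$,
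$$|H(z+\lambda)|\le|\widetilde H(z+\operatorname{Re}\lambda+i|\lambda|)|.$$

If $\operatorname{Im}a\le0<\operatorname{Im}\omega$, then $1/(\omega-a)=\int(\omega-s)^{-1}\nu_a(ds)$, where $\nu_a$ is the Poisson measure of $a$, or $\delta_a$ for real $a$. So in the upper half-plane, $\widetilde H'/\widetilde H$ is the Cauchy transform of a positive measure $\nu$ of mass at most $n$. When $H(z)\neq0$, integrating it along a segment gives
$$|H(z+\lambda)|\le|H(z)|\exp\big(\sqrt2\,N_\nu(z)|\lambda|\big).$$
By (F.2), for all real $z$ outside a set of length $Cn/\Lambda$,
$$|H(z+\lambda)|\le|H(z)|e^{\Lambda|\lambda|}\quad\text{for all }\lambda\in\mathbb C.$$
This also holds trivially for $H=0$.

**Step 2 (Several variables).** Let $H$ be a real polynomial of degree at most $n$ on $\mathbb R^d$. Call a real unit vector $\theta$ *good at $z$* if
$$|H(z+\lambda\theta)|\le|H(z)|e^{\Lambda|\lambda|}\quad\text{for all }\lambda\in\mathbb C.$$
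Apply Step 1 on each line, then Fubini's theorem and Markov's inequality. Outside a subset of $\{|z|\le2r\}$ of volume $Cr^{d-1}n/\Lambda$, at least half of all directions are good at $z$.

Fix such a $z$, and let $H_j$ be the homogeneous part of degree $j\ge1$ of $H(z+\cdot)$. For good $\theta$, Cauchy's estimate gives $|H_j(\theta)|\le|H(z)|(e\Lambda)^j/j!$. By homogeneity, this bound holds on at least half of the unit ball. By (F.3), it extends to the real unit ball at the cost of a factor $(8d)^j$. By polarization, it extends to the complex unit ball at the cost of a further factor $(2e)^j$. Summing over $j$,
$$|H(z+\zeta)|\le|H(z)|\exp(16e^2d\Lambda|\zeta|).$$

Apply this to each coordinate of $\Pi_n$, with $\Lambda$ a large multiple of $n/r$. We obtain $K=K(d)\ge1$ such that, on at least half of the shell,
$$|\Pi_n(z+\zeta)|\le|\Pi_n(z)|e^{Kn|\zeta|/r}\quad\text{for all }\zeta\in\mathbb C^d.\tag{11}$$

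**Step 3 (The remainder).** Put $\omega:=2B(2Br/n)^n$. Choose $C_2\ge\max(K,2B)$ so large that $(C_2r/n)^n\ge3\omega e^{(3K+2)n}$ for all $n\ge1$. At a point of the shell satisfying (11), inequality (5) gives
$$M(r)\le|\Pi_n(z)|e^{3Kn}+\omega e^n .$$
The hypothesis on $M(r)$ then forces $|\Pi_n(z)|\ge2\omega e^{2n}$. Using (5) again,
$$|(W-\Pi_n)(z+\zeta)|\le\tfrac12|\Pi_n(z)|e^{n|\zeta|/r}.$$
Taking $\zeta=0$ gives $|W(z)|\ge|\Pi_n(z)|/2$. Combining these bounds with (11),
$$|W(z+\zeta)|\le3|W(z)|e^{Kn|\zeta|/r}.$$
Thus $z$ is $(C_2n/r)$-regular. Finally, every point of the complex ball of radius $r$ lies within $3r$ of $z$, so $M(r)\le3|W(z)|e^{3C_2n}$. ∎
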